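\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{Dimension-Independent Quantum-Inspired Low-Rank Approximation\\ in Entrywise $L^p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum-inspired algorithms rest on a theorem of Frieze, Kannan, and Vempala: if the entries of a matrix can be sampled according to their squares, then a near-optimal low-rank approximation in Frobenius norm can be found in time independent of the dimensions. We prove such a theorem for every entrywise $L^p$ norm with $1 \le p < \infty$, including the robust case $p = 1$. Given $L^p$ sample and query access to a matrix $A$, our algorithm runs in $\poly(k/\epsilon)$ time and describes a matrix of rank $\poly(k/\epsilon)$ whose $p$-th power error exceeds that of the best rank-$k$ matrix by at most $\epsilon \|A\|_p^p$. Rank exactly $k$ is attainable with $\poly(k/\epsilon)$ queries and exponential, but still dimension-independent, time. We also determine the exact exponent of the cost of estimating the optimal $L^p$ error from a data structure built for $L^q$. For $n \times n$ matrices, the $L^1$ error takes $\Theta(n^{2/3})$ operations on the usual $L^2$ structure, the $L^2$ error takes $\Theta(n)$ operations on the $L^1$ structure, and the dependence on $n$ disappears only when $q = p$. As an application, we obtain a complete recommendation algorithm that uses only $L^1$ access and tolerates arbitrary corruptions of small total magnitude.
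\end{abstract}

\section{Introduction}

The dequantization of the quantum recommendation algorithm \citep{kerenidis2016, tang2019} showed that a classical computer can do linear algebra on a huge matrix in time almost independent of its size, provided that the entries can be sampled according to their squares. The idea has since grown into a general framework \citep{chia2022, bakshi2024}. Tang's algorithm has three parts: a low-rank approximation, the estimation of inner products, and sampling from a linear combination of vectors. The first part, due to \citet{fkv2004}, is the one that discovers the structure in the data.

\citet{cha2025} pointed out that a classical algorithm is not obliged to use squares. They studied the data structure $\SQ_p$, which samples according to $p$-th powers, extended the second and third parts to it, and found that $p = 1$ performs best on average under their assumptions. They recommended choosing $p$ afresh for each algorithm. Their analysis does not cover the first part, whose proof depends on orthogonal projections and the singular value decomposition (SVD). This leaves two questions. Can a low-rank approximation be computed from $\SQ_p$ in dimension-independent time when $p \ne 2$? And which data structure is the right one for this task?

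The natural error measure for $\SQ_p$ is the entrywise $L^p$ norm. Low-rank approximation in this norm is a well-studied problem in its own right, particularly for $p = 1$, where it is a standard formulation of robust principal component analysis. It has no analog of the SVD, and for $p = 1$ it is NP-hard already at rank one \citep{gillis2018}. We answer both questions. In informal terms, our results are as follows.
\begin{itemize}
\item \textit{For every $1 \le p < \infty$, $\SQ_p$ access suffices to match the best rank-$k$ approximation in $L^p$ norm, up to additive error $\epsilon$, in $\poly(k/\epsilon)$ time. For fixed $\epsilon$, the output has rank $O(k^{2/p})$ if $p \le 2$ and $O(k)$ if $p \ge 2$. Its entries can be queried and its columns can be sampled (Theorem~\ref{thm:main}).}
\item \textit{An output of rank exactly $k$, along with an estimate of the optimal error, still needs only $\poly(k/\epsilon)$ queries and samples (Theorem~\ref{thm:exact}).}
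\item \textit{The data structure must match the error measure. Estimating the optimal $L^p$ error of an $n \times n$ matrix from $\SQ_q$ takes $\Theta(n^{2\theta})$ operations, for an explicit $\theta$ that vanishes only at $q = p$ (Theorem~\ref{thm:mismatch}).}
\end{itemize}

To our knowledge, all earlier algorithms for entrywise $L^p$ approximation of general matrices with $p \neq 2$ read the whole input. \citet{song2017} and \citet{chierichetti2017} gave polynomial-time algorithms with approximation factor $\poly(k \log (mn))$ for $m \times n$ matrices. For $p < 2$, \citet{ban2019} reached the factor $1 + \epsilon$ in $(mn)^{\poly(k/\epsilon)}$ time. The closest guarantee to ours in this range is that of \citet{mahankali2021}, who obtained additive error in $2^{\poly(k/\epsilon)} + \poly(mn)$ time. For $p > 2$, there are polynomial-time algorithms with enlarged rank and either additive \citep{bhaskara2021} or relative \citep{woodruff2023} error, and there is an $(mn)^{\poly(k/\epsilon)}$-time approximation scheme for even $p$ \citep{anderson2026}. Sampling by $p$-th powers of Euclidean lengths was used by \citet{deshpande2007} for a different objective, the sum of $p$-th powers of Euclidean distances to a subspace.

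Our main step is to show that a few columns drawn from $\SQ_p$ define a rescaling of the matrix under which some near-optimal solution has uniformly bounded factors. After this rescaling, an arbitrarily sparse or spiky input behaves like a dense optimization problem. We solve that problem by a convex iteration whose iterates are never written out.

Section~\ref{sec:background} fixes the notation and recalls the $L^2$ result. Section~\ref{sec:algorithms} gives the two algorithms, and Section~\ref{sec:mismatch} compares the data structures. Recommendation systems are treated in Section~\ref{sec:recommendation}. Sections~\ref{sec:discussion} and \ref{sec:conclusion} close the main text, and the proofs are collected in the appendices.

\section{Background}
\label{sec:background}

\subsection{Nomenclature}

Throughout, $1 \le p < \infty$ is a fixed real number, $k \ge 1$ is an integer, and $0 < \epsilon, \delta \le 1/2$. Implicit constants, including the degree in $\poly(\cdot)$, may depend on $p$. For a vector $x$, we write $\|x\|$ for the Euclidean norm and $\|x\|_p$ for the $L^p$ norm. If $x \neq 0$, then $\D_x^{(p)}$ is the distribution $i \mapsto |x_i|^p / \|x\|_p^p$. We set $\sgn(0) = 1$ and $[n] = \{1, \ldots, n\}$.

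The input is a nonzero matrix $A \in \R^{m \times n}$ with columns $A^{(j)}$. Matrix norms are entrywise, so $\|A\|_p^p = \sum_{i,j} |A_{ij}|^p$. Define
\[
\err(B) := \frac{\|A - B\|_p^p}{\|A\|_p^p}, \qquad \opt_k(A) := \min_{\mathrm{rank}(B) \le k} \err(B) \in [0, 1].
\]
Running times count arithmetic operations on real numbers, including powers and roots.

\subsection{$\SQ_p$ data structure}

The structure $\SQ_p(A)$ of \citet{cha2025} is a binary tree whose leaves hold $|A_{ij}|^p$ and $\sgn(A_{ij})$, grouped by column. Every other node holds the total of the leaves below it. It supports the following \textit{accesses}:
\begin{itemize}
\item Query an entry $A_{ij}$, a column norm $\|A^{(j)}\|_p$, or $\|A\|_p$.
\item Sample a column $j$ with probability $\|A^{(j)}\|_p^p / \|A\|_p^p$.
\item For a given nonzero column $j$, sample a row $i \sim \D^{(p)}_{A^{(j)}}$.
\end{itemize}
An access or an update takes $O(\log (mn))$ steps on the tree, and we count an access as one operation. Row norms are not available.

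\subsection{Low-rank approximation with $\SQ_2$}

An algorithm whose running time is independent of $m$ and $n$ cannot write down its output, so it returns a description instead.

\begin{definition}
A \textit{description of rank $r$} of a matrix $B$ is a record that determines vectors $X_i, Y_j \in \R^r$ with $B_{ij} = \langle X_i, Y_j \rangle$. Here $X_i$ is computed deterministically from the record and some entries in row $i$ of $A$. Likewise, $Y_j$ is computed from the record, the norm of $A^{(j)}$, and some entries of $A^{(j)}$.
\end{definition}

\begin{proposition}[\citealp{fkv2004}]
\label{prop:fkv}
Let $p = 2$. Given $\SQ_2(A)$, one can compute in $\poly(k/\epsilon, \log(1/\delta))$ time a description of rank $k$ of a matrix $B$ such that $\err(B) \le \opt_k(A) + \epsilon$ with probability at least $1 - \delta$.
\end{proposition}

\section{Low-rank approximation with $\SQ_p$}
\label{sec:algorithms}

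Our main result is the following counterpart of Proposition~\ref{prop:fkv}. It makes no assumption on $A$.

\begin{theorem}
\label{thm:main}
Given $\SQ_p(A)$, one can compute in $\poly(k/\epsilon, \log(1/\delta))$ time a description of rank
\[
r = O\big(k^{\max\{1,\, 2/p\}} \epsilon^{-2 - 2/p}\big)
\]
of a matrix $B$ such that $\err(B) \le \opt_k(A) + \epsilon$ with probability at least $1 - \delta$. Moreover:
\begin{itemize}
\item Any $X_i$ or $Y_j$, and hence any entry of $B$, can be computed in $\poly(k/\epsilon)$ time.
\item If $B^{(j)} \neq 0$, rejection sampling produces an exact sample from $\D^{(p)}_{B^{(j)}}$. Each trial takes $\poly(k/\epsilon)$ time and succeeds with probability
\[
\Omega\left( \frac{\epsilon}{k^{\max\{1,\, p/2\}}} \cdot \frac{\|B^{(j)}\|_p^p}{\|A^{(j)}\|_p^p} \right).
\]
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:main}, which uses the three lemmas below.

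\medskip
Since $\|A\|_p$ is known, we assume in this section that $\|A\|_p = 1$. We first aim for expected error $\opt_k(A) + O(\epsilon)$.

\subsection{Rescaling the rows and columns}

Let $\nu_j := \|A^{(j)}\|_p^p$. For $\nu_j > 0$, let $a_{ij} := A_{ij} / \nu_j^{1/p}$ be the entries of the normalized column. Set
\begin{equation}
\label{eq:params1}
\kappa := k^{\max\{0,\, 1/2 - 1/p\}}, \qquad \gamma := 2\kappa \left(\frac{6k}{\epsilon}\right)^{1/p}, \qquad s_0 := \left\lceil \frac{12k}{\epsilon} \left(\frac{6p\kappa}{\epsilon}\right)^p \right\rceil.
\end{equation}
Draw columns $c_1, \ldots, c_{s_0} \sim \nu$ independently and define a distribution on the rows by
\begin{equation}
\label{eq:mu}
\mu_i := \frac{1}{s_0} \sum_{b = 1}^{s_0} |a_{i c_b}|^p.
\end{equation}
For $p = 2$, this is the row distribution of \citet{fkv2004}. We can evaluate $\mu_i$ from $s_0$ entries, and we can sample from $\mu$ by picking $b$ uniformly and sampling a row from column $c_b$.

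For a matrix $Z$ indexed by $\mathrm{supp}(\mu) \times \mathrm{supp}(\nu)$, let $B[Z] \in \R^{m \times n}$ have entries $(\mu_i \nu_j)^{1/p} Z_{ij}$ on this index set and zero elsewhere. Let $\mathcal{Z}$ be the set of all $Z$ of the form
\[
Z_{ij} = \gamma \langle x_i, y_j \rangle, \qquad x_i, y_j \in \R^k, \quad \|x_i\| \le 1, \quad \|y_j\| \le 1.
\]

\begin{lemma}
\label{lem:flat}
Over the choice of $c_1, \ldots, c_{s_0}$, we have $\E\big[\min_{Z \in \mathcal{Z}} \err(B[Z])\big] \le \opt_k(A) + \epsilon$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:flat}.

\medskip
The distribution $\mu$ need not resemble the true distribution of row masses. If $A$ is a multiple of a large identity matrix, for instance, then $\mu$ misses almost every row. The lemma holds because the optimal rank-$k$ matrix gains almost nothing on the rows that $\mu$ underweights.

The rescaled input $\hat{A}_{ij} := A_{ij} / (\mu_i \nu_j)^{1/p}$ may still have huge entries. A bounded $Z$ hardly changes their total contribution to the error, so we drop them. We also smooth the loss. Set
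\begin{equation}
\label{eq:params2}
W := 2\gamma, \qquad \Lambda := \frac{p 2^{p-1} W}{\epsilon}, \qquad \Gamma := p^2 (3\Lambda)^{p-1}, \qquad h := \frac{\epsilon}{\Gamma},
\end{equation}
all of which lie between $1/\poly(k/\epsilon)$ and $\poly(k/\epsilon)$. Define
\[
\ell_{ij}(z) :=
\begin{cases}
\big((z - \hat{A}_{ij})^2 + h^2\big)^{p/2} - |\hat{A}_{ij}|^p & \text{if } |\hat{A}_{ij}| \le \Lambda,\\
0 & \text{otherwise},
\end{cases}
\qquad
f(Z) := \E_{i \sim \mu,\, j \sim \nu}[\ell_{ij}(Z_{ij})].
\]

\begin{lemma}
\label{lem:loss}
On $[-W, W]$, we have $|\ell_{ij}| \le 2\Gamma W$, $|\ell_{ij}'| \le \Gamma$, and $0 \le \ell_{ij}'' \le \Gamma^2 / \epsilon$. If all entries of $Z$ lie in $[-W, W]$, then
\[
|\err(B[Z]) - 1 - f(Z)| \le 2\epsilon.
\]
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:loss}.

\subsection{A polynomial-time algorithm}

The function $f$ is convex on matrices with entries in $[-W, W]$, but the set $\mathcal{Z}$ is not convex. We therefore discard the dimension of the factors and keep only the bound on their lengths, a relaxation familiar from the study of approximate rank \citep{lee2009}. We then apply the conditional gradient method \citep{frank1956}. Each step requires a rank-one sign matrix that correlates with the negative gradient, for which we use the following result.

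\begin{proposition}[\citealp{alon2006}]
\label{prop:an}
There is a randomized polynomial-time algorithm that, given $C \in \R^{s \times s}$, returns $\alpha, \beta \in \{\pm 1\}^s$ such that
\[
\E[\alpha^{\top} C \beta] \ge \frac{1}{2} \sum_{a, b} C_{ab} \langle x_a, y_b \rangle
\]
for all vectors $x_a, y_b$ of length at most one in any Euclidean space.
\end{proposition}

\noindent The constant in that paper exceeds $0.56$, which leaves room for solving the underlying semidefinite program approximately.

For matrices indexed by $\mathrm{supp}(\mu) \times \mathrm{supp}(\nu)$, write $\langle G, Z \rangle_{\mu\nu} := \E_{i \sim \mu,\, j \sim \nu}[G_{ij} Z_{ij}]$. The procedure $\textsc{Signs}(G, s)$ runs Proposition~\ref{prop:an} on a random submatrix and extends the result to all rows and columns, in the spirit of sampling methods for the cut norm \citep{frieze1999, alon2003}.
\begin{enumerate}
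\item Draw $i_1, \ldots, i_s, i'_1, \ldots, i'_s \sim \mu$ and $j_1, \ldots, j_s \sim \nu$ independently.
\item Apply Proposition~\ref{prop:an} to $C_{ab} = G_{i_a j_b}$ to obtain $\alpha$ and $\beta$.
\item Define $u(i) := \sgn\big(\sum_b G_{i j_b} \beta_b\big)$ and $v(j) := \sgn\big(\sum_a u(i'_a) G_{i'_a j}\big)$.
\end{enumerate}

\begin{lemma}
\label{lem:signs}
If $|G_{ij}| \le \Gamma$ for all $i, j$, then for every $Z \in \mathcal{Z}$,
\[
\E\big[\langle G, u v^{\top} \rangle_{\mu\nu}\big] \ge \frac{\langle G, Z \rangle_{\mu\nu}}{2\gamma} - \frac{6\Gamma}{\sqrt{s}}.
\]
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:signs}.

\medskip
We can now state one run of the algorithm behind Theorem~\ref{thm:main}. Let $s := \lceil (6\Gamma W / \epsilon)^2 \rceil$ and $r := \lceil W^2 / \epsilon^2 \rceil$, and let $T$ be the least positive integer with $(1 + \ln T) / T \le \epsilon^2 / (2\Gamma^2 W^2)$.
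\begin{enumerate}
\item Draw $\mu$ as in (\ref{eq:mu}) and set $Z_0 := 0$.
\item For $t = 1, \ldots, T$, using fresh samples in each round, set
\[
(G_t)_{ij} := -\ell'_{ij}\big((Z_{t-1})_{ij}\big), \qquad (u_t, v_t) := \textsc{Signs}(G_t, s), \qquad Z_t := \frac{W}{t} \sum_{\tau = 1}^{t} u_\tau v_\tau^{\top}.
\]
\item Draw $t_1, \ldots, t_r$ independently and uniformly from $[T]$. Output $B[\tilde{Z}]$, where
\[
\tilde{Z} := \frac{W}{r} \sum_{l = 1}^{r} u_{t_l} v_{t_l}^{\top}.
\]
\end{enumerate}
The last step is Maurey's sparsification \citep{pisier1981}. None of the matrices above is formed explicitly. Although $u_t$ is defined recursively, evaluating it does not cause branching, because the earlier signs of the sampled rows and columns can be stored.

\subsection{Keeping the rank equal to $k$}

Lemmas~\ref{lem:flat} and \ref{lem:loss} also allow us to search $\mathcal{Z}$ itself by the exhaustive sampling method for dense constraint satisfaction problems \citep{goldreich1998, arora1999}. Techniques for such problems have been applied to low-rank approximation of explicitly given matrices by \citet{cohenaddad2024} and \citet{anderson2026}.

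\begin{theorem}
\label{thm:exact}
Using $\poly(k/\epsilon, \log(1/\delta))$ accesses to $\SQ_p(A)$ and $2^{\poly(k/\epsilon)} \poly(\log(1/\delta))$ time, one can compute a description of rank $k$ of a matrix $B$ and a number $\omega$ such that, with probability at least $1 - \delta$,
\[
\err(B) \le \opt_k(A) + \epsilon \qquad \text{and} \qquad |\omega - \opt_k(A)| \le \epsilon.
\]
Any $X_i$ or $Y_j$ can be computed with $\poly(k/\epsilon)$ accesses and $(k/\epsilon)^{O(k)}$ time.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:exact}.

\begin{remark}
For $p = 1$, the running time in Theorem~\ref{thm:exact} cannot be made polynomial unless $\mathrm{NP} \subseteq \mathrm{BPP}$. \citet{gillis2018} showed that the optimal rank-one $L^1$ error of a $\pm 1$ matrix is attained at sign vectors and is NP-hard to compute. This error is an integer, so $\epsilon = 1/(3mn)$ would determine it.
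\end{remark}

\section{Choosing the sample access}
\label{sec:mismatch}

We now keep the $L^p$ error but store the matrix in $\SQ_q$ for a fixed $1 \le q < \infty$. Constants in this section may also depend on $q$. Let $A$ be $n \times n$ with $n$ a power of two, so that $\SQ_q(A)$ is a complete binary tree with $n^2$ leaves in column-major order. We allow the algorithm full use of this tree. In one \textit{operation}, it may read any node, or sample a leaf below any node with probability proportional to the stored value. Define
\[
\theta :=
\begin{cases}
1 - q/p & \text{if } q \le p,\\
(q - p) / (2q - p) & \text{if } q \ge p.
\end{cases}
\]

\begin{theorem}
\label{thm:mismatch}
Given $\SQ_q(A)$, the optimal $L^p$ error $\opt_k(A)$ can be estimated to within $\epsilon$, with probability at least $2/3$, using $n^{2\theta} \poly(k/\epsilon)$ operations. Conversely, there is an $\epsilon_0 = \epsilon_0(p, q) > 0$ such that $\Omega(n^{2\theta})$ operations are necessary for $k = 1$ and $\epsilon = \epsilon_0$.
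\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:mismatch}.

\medskip
Thus the $L^1$ error costs $\Theta(n^{2/3})$ operations on $\SQ_2$, and the $L^2$ error costs $\Theta(n)$ operations on $\SQ_1$. Neither structure can replace the other, and $\SQ_p$ is the only member of the family for which Theorem~\ref{thm:exact} holds.

\section{Applications to recommendation systems}
\label{sec:recommendation}

Let the columns represent users and the rows represent items. Suppose that the true preferences form a nonzero matrix $L$ of rank at most $k$ and that the stored data is $A = L + S$. The corruption $S$ may be adversarial, and we assume only that its total magnitude is small. Ideally, user $j$ would be shown an item drawn from $\D^{(1)}_{L^{(j)}}$.

\begin{corollary}
\label{cor:rec}
Suppose that $\|S\|_1 \le \rho \|L\|_1$ with $\rho \le 1$. Given $\SQ_1(A)$ and $\poly(k/\epsilon, \log(1/\delta))$ preprocessing time, one can draw a recommendation for any user $j$ from a distribution $\mathcal{R}_j$ in $\poly(k/\epsilon)$ time. With probability at least $1 - \delta$ over the preprocessing,
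\[
\sum_{j : L^{(j)} \neq 0} \frac{\|L^{(j)}\|_1}{\|L\|_1} \, d_{\mathrm{TV}}\big(\mathcal{R}_j, \D^{(1)}_{L^{(j)}}\big) \le 5(\rho + \epsilon),
\]
where $d_{\mathrm{TV}}$ is the total variation distance.
\end{corollary}

\noindent\textit{Proof.} See Appendix~\ref{app:rec}.

\medskip
The running time involves no condition number, spectral gap, or measure of cancellation. For comparison, let $L$ be an $n \times n$ matrix with entries of order one, and let $S$ consist of a single entry of size $\rho \|L\|_1$ for a constant $\rho$. Then $\|A\|_2^2 = \Theta(n^4)$ while $\|L\|_2^2 = \Theta(n^2)$, so the guarantee of Proposition~\ref{prop:fkv} says nothing about $L$ unless $\epsilon = O(n^{-2})$.

\section{Discussion}
\label{sec:discussion}

For the two subroutines studied by \citet{cha2025}, their average-case analysis shows that changing $p$ from $2$ to $1$ saves a constant factor or a power of the number of combined vectors. Theorem~\ref{thm:mismatch} shows that for low-rank approximation, the wrong choice can cost a power of the matrix dimension. For an algorithm that contains this step, the error measure should therefore be chosen first, and the data structure should follow it.

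Our results have several limitations. The error is additive, as it is in Proposition~\ref{prop:fkv}. The polynomials are large: for $p = 1$, evaluating one factor reads about $k^4 / \epsilon^8$ entries, up to logarithms, and we have not determined the optimal dependence on $k$ and $\epsilon$. Finally, the $L^1$ error is suited to corrupted data rather than to missing data. If most entries are unobserved and stored as zeros, the best $L^1$ approximation may be the zero matrix, and the $L^2$ error is then more appropriate.

\section{Conclusion}
\label{sec:conclusion}

Dimension-independent low-rank approximation is possible in every entrywise $L^p$ norm with $1 \le p < \infty$, given the matching sample access. In particular, a whole recommendation algorithm can be run on the $L^1$ data structure, with a guarantee that withstands outliers. Estimating the optimal error from any mismatched structure has a polynomial cost in the dimension, whose exponent we have determined. It would be interesting to know which other algorithms in the $L^2$ framework have $L^p$ counterparts.

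\begin{appendices}

\section{Proof of Lemma~\ref{lem:flat}}
\label{app:flat}

The following basis is used only in the analysis.

\begin{proposition}[\citealp{lewis1978}]
\label{prop:lewis}
Every $k'$-dimensional subspace of $\R^m$ is the column space of a matrix $U \in \R^{m \times k'}$ whose rows $U_i \in \R^{k'}$ satisfy $\sum_{i : U_i \neq 0} \|U_i\|^{p-2} U_i U_i^{\top} = I$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $B^*$ be an optimal matrix of rank at most $k$. We may assume that $B^* \neq 0$, since $0 \in \mathcal{Z}$. Replacing a column by zero does not increase the rank. Optimality therefore gives $\|A^{(j)} - B^{*(j)}\|_p \le \|A^{(j)}\|_p$, and so $\|B^{*(j)}\|_p \le 2\nu_j^{1/p}$.

Apply Proposition~\ref{prop:lewis} to the column space of $B^*$ and let $w_i := \|U_i\|^p$. Taking the trace gives $\sum_i w_i \le k$. We claim that
\begin{equation}
\label{eq:lewisnorm}
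\|z\| \le \kappa \|Uz\|_p \quad \text{for all } z.
\end{equation}
Indeed, $\|z\|^2 = \sum_{i : U_i \neq 0} \|U_i\|^{p-2} \langle U_i, z \rangle^2$. If $p \le 2$, the Cauchy--Schwarz inequality bounds this by $\|z\|^{2-p} \|Uz\|_p^p$. If $p > 2$, H\"older's inequality bounds it by $k^{1 - 2/p} \|Uz\|_p^2$.

For $\nu_j > 0$, write $b_{ij} := B^*_{ij} / \nu_j^{1/p} = \langle U_i, z_j \rangle$. By (\ref{eq:lewisnorm}),
\[
\|z_j\| \le 2\kappa \qquad \text{and} \qquad |b_{ij}| \le 2\kappa w_i^{1/p}.
\]
Let $K := 6k/\epsilon$ and $\mathcal{H} := \{ i : w_i > K\mu_i \}$. Let $B^\circ$ be $B^*$ with the rows in $\mathcal{H}$ replaced by zero. A row with $\mu_i = 0$ either lies in $\mathcal{H}$ or has $U_i = 0$, so it vanishes in $B^\circ$. Hence $B^\circ = B[Z]$ for some $Z \in \mathcal{Z}$. Explicitly, take $y_j = z_j / (2\kappa)$, take $x_i = U_i / (K\mu_i)^{1/p}$ for $i \notin \mathcal{H}$, and take $x_i = 0$ for $i \in \mathcal{H}$. It remains to bound
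\[
\err(B^\circ) - \opt_k(A) = \sum_{i \in \mathcal{H}} g_i, \qquad g_i := \E_{j \sim \nu}\big[|a_{ij}|^p - |a_{ij} - b_{ij}|^p\big].
\]

Let $M := (6p\kappa / \epsilon)^p$ and define the truncated row mass
\[
\sigma_i := \E_{j \sim \nu}\big[|a_{ij}|^p \, \mathbf{1}\{|a_{ij}|^p \le M w_i\}\big].
\]
If $|a_{ij}|^p > M w_i$, then $|b_{ij}| \le \epsilon |a_{ij}| / (3p)$, and convexity gives
\[
|a_{ij}|^p - |a_{ij} - b_{ij}|^p \le p |a_{ij}|^{p-1} |b_{ij}| \le \frac{\epsilon}{3} |a_{ij}|^p.
\]
For the other entries, we bound the left-hand side by $|a_{ij}|^p$. Since $\sum_i |a_{ij}|^p = 1$ for each $j$, we obtain
\begin{equation}
\label{eq:gain}
\sum_{i \in \mathcal{H}} g_i \le \frac{\epsilon}{3} + \sum_{i \in \mathcal{H}} \sigma_i.
\end{equation}

The rows with $\sigma_i \le 2w_i / K$ contribute at most $2k/K = \epsilon/3$ to the last sum. For any other row, $i \in \mathcal{H}$ implies $\mu_i < \sigma_i / 2$. Now $\mu_i$ is at least the average of $s_0$ independent variables in $[0, Mw_i]$ with mean $\sigma_i$, each of which has variance at most $M w_i \sigma_i$. Chebyshev's inequality gives
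\[
\sigma_i \Pr[i \in \mathcal{H}] \le \frac{4 M w_i}{s_0}.
\]
These rows therefore contribute at most $4Mk / s_0 \le \epsilon/3$ in expectation. The expectation of (\ref{eq:gain}) is thus at most $\epsilon$.
\end{proof}

\section{Proof of Lemma~\ref{lem:loss}}
\label{app:loss}

\begin{proof}
Let $\phi(t) := (t^2 + h^2)^{p/2}$. Suppose that $|\hat{A}_{ij}| \le \Lambda$ and $|z| \le W$, and put $t = z - \hat{A}_{ij}$. Since $W$ and $h$ are at most $\Lambda$, we have $h \le (t^2 + h^2)^{1/2} \le |t| + h \le 3\Lambda$. Consequently,
\begin{gather}
0 \le \phi(t) - |t|^p \le p h (3\Lambda)^{p-1} \le \epsilon, \label{eq:smooth}\\
|\phi'(t)| \le p (t^2 + h^2)^{(p-1)/2} \le \Gamma, \nonumber\\
0 \le \phi''(t) = p (t^2 + h^2)^{p/2 - 2} \big((p-1)t^2 + h^2\big) \le \frac{p^2 (3\Lambda)^{p-1}}{h} = \frac{\Gamma^2}{\epsilon}. \nonumber
\end{gather}
In particular, $|\ell_{ij}(0)| \le \epsilon$, so $|\ell_{ij}(z)| \le \epsilon + \Gamma W \le 2\Gamma W$. This proves the first claim.

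Because $\|A\|_p = 1$ and $B[Z]$ vanishes outside $\mathrm{supp}(\mu) \times \mathrm{supp}(\nu)$,
\[
\err(B[Z]) = 1 + \E_{i \sim \mu,\, j \sim \nu}\big[|\hat{A}_{ij} - Z_{ij}|^p - |\hat{A}_{ij}|^p\big].
\]
If $|\hat{A}_{ij}| \le \Lambda$, the quantity in brackets is within $\epsilon$ of $\ell_{ij}(Z_{ij})$ by (\ref{eq:smooth}). If $|\hat{A}_{ij}| > \Lambda$, its absolute value is at most
\[
pW \big(2|\hat{A}_{ij}|\big)^{p-1} \le \frac{p 2^{p-1} W}{\Lambda} |\hat{A}_{ij}|^p = \epsilon |\hat{A}_{ij}|^p.
\]
The second claim follows from $\E_{i \sim \mu,\, j \sim \nu}[|\hat{A}_{ij}|^p] \le \|A\|_p^p = 1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:signs}}
\label{app:signs}

We start with a standard estimate. Let $\xi, \xi_1, \ldots, \xi_s$ be i.i.d.\ vectors of norm at most $\Gamma$ in a finite-dimensional inner product space, and let $e_1, \ldots, e_s$ be independent uniform signs. Symmetrization and contraction \citep[Lemmas 26.2 and 26.9]{shalev2014} give
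\begin{equation}
\label{eq:uniform}
\E \sup_{\|w\| \le 1} \left( \frac{1}{s} \sum_{b = 1}^{s} |\langle \xi_b, w \rangle| - \E_\xi |\langle \xi, w \rangle| \right) \le \frac{2}{s} \, \E \Big\| \sum_{b = 1}^{s} e_b \xi_b \Big\| \le \frac{2\Gamma}{\sqrt{s}}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Define
\[
R(i) := \frac{1}{s} \sum_{b} G_{i j_b} \beta_b, \qquad V(j) := \E_{i \sim \mu}[u(i) G_{ij}], \qquad \hat{V}(j) := \frac{1}{s} \sum_a u(i'_a) G_{i'_a j}.
\]
We chain four inequalities.

First, $\frac{1}{s} \sum_a |R(i_a)| \ge \alpha^{\top} C \beta / s^2$. Apply Proposition~\ref{prop:an} with the vectors $x_{i_a}$ and $y_{j_b}$ that define $Z$. Each pair $(i_a, j_b)$ has distribution $\mu \times \nu$, so
\[
\E\Big[\frac{1}{s} \sum_a |R(i_a)|\Big] \ge \frac{\langle G, Z \rangle_{\mu\nu}}{2\gamma}.
\]

Second, condition on $j_1, \ldots, j_s$ and apply (\ref{eq:uniform}) to $\xi_a = (G_{i_a j_b})_{b \in [s]}$, with the inner product $\frac{1}{s} \sum_b w_b w'_b$ on $\R^s$. The vector $\beta$ has norm one in this space. Hence
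\[
\E\big[\E_{i \sim \mu} |R(i)|\big] \ge \E\Big[\frac{1}{s} \sum_a |R(i_a)|\Big] - \frac{2\Gamma}{\sqrt{s}}.
\]

Third, $u(i) = \sgn(R(i))$ gives $\E_{i \sim \mu} |R(i)| = \frac{1}{s} \sum_b \beta_b V(j_b) \le \frac{1}{s} \sum_b |V(j_b)|$. Apply (\ref{eq:uniform}) in $L^2(\mu)$, with $\xi_b$ equal to column $j_b$ of $G$. The vector $u$ has norm one in this space. Hence
\[
\E\big[\E_{j \sim \nu} |V(j)|\big] \ge \E\big[\E_{i \sim \mu} |R(i)|\big] - \frac{2\Gamma}{\sqrt{s}}.
\]

Fourth, the rows $i'_a$ are independent of $u$, so $\E|\hat{V}(j) - V(j)| \le \Gamma / \sqrt{s}$ for each $j$. Moreover, $v(j) V(j) \ge |V(j)| - 2|\hat{V}(j) - V(j)|$. Hence
\[
\E\big[\langle G, uv^{\top} \rangle_{\mu\nu}\big] = \E\big[\E_{j \sim \nu}[v(j) V(j)]\big] \ge \E\big[\E_{j \sim \nu} |V(j)|\big] - \frac{2\Gamma}{\sqrt{s}}. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

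\begin{proof}
\textit{Convergence.} Condition on $\mu$, and let $Z^*$ minimize $\err(B[Z])$ over $\mathcal{Z}$. All entries of $Z^*$ and of the iterates lie in $[-W, W]$, and
\[
Z_t - Z_{t-1} = \frac{1}{t} \big(W u_t v_t^{\top} - Z_{t-1}\big).
\]
The bound on $\ell''_{ij}$ in Lemma~\ref{lem:loss} gives
\[
f(Z_t) \le f(Z_{t-1}) - \frac{1}{t} \langle G_t, W u_t v_t^{\top} - Z_{t-1} \rangle_{\mu\nu} + \frac{2\Gamma^2 W^2}{\epsilon t^2}.
\]
The matrix $G_t$ is determined by the earlier rounds, and its entries are bounded by $\Gamma$. By Lemma~\ref{lem:signs}, $W = 2\gamma$, and the choice of $s$, the conditional expectation of $\langle G_t, W u_t v_t^{\top} \rangle_{\mu\nu}$ is at least $\langle G_t, Z^* \rangle_{\mu\nu} - \epsilon$. By convexity,
\[
\langle G_t, Z^* - Z_{t-1} \rangle_{\mu\nu} \ge f(Z_{t-1}) - f(Z^*).
\]
Therefore $\Delta_t := \E[f(Z_t)] - f(Z^*)$ satisfies
\[
t \Delta_t \le (t - 1) \Delta_{t-1} + \epsilon + \frac{2\Gamma^2 W^2}{\epsilon t}.
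\]
Summing over $t$ gives $\Delta_T \le \epsilon + 2\Gamma^2 W^2 (1 + \ln T) / (\epsilon T) \le 2\epsilon$. Applying Lemma~\ref{lem:loss} to $Z_T$ and to $Z^*$, and then averaging over $\mu$ with Lemma~\ref{lem:flat}, we obtain
\[
\E[\err(B[Z_T])] \le \opt_k(A) + 7\epsilon.
\]

\textit{Sparsification.} Given the first two steps of the run, $\tilde{Z}_{ij}$ is the average of $r \ge W^2 / \epsilon^2$ independent variables in $[-W, W]$ with mean $(Z_T)_{ij}$. By Hoeffding's inequality, it deviates from its mean by more than $\lambda$ with probability at most $2e^{-\lambda^2 / (2\epsilon^2)}$. Thus $\E|\tilde{Z}_{ij} - (Z_T)_{ij}|^p = O(\epsilon^p)$, and averaging over $\mu \times \nu$ gives $\E\|B[\tilde{Z}] - B[Z_T]\|_p^p = O(\epsilon^p)$. Minkowski's inequality and $\opt_k(A) \le 1$ now yield
\begin{equation}
\label{eq:expected}
\E[\err(B[\tilde{Z}])] \le \Big( (\opt_k(A) + 7\epsilon)^{1/p} + O(\epsilon) \Big)^p \le \opt_k(A) + c\epsilon
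\end{equation}
for a constant $c \ge 1$ depending only on $p$. The output has the factorization
\[
X_i = \frac{W \mu_i^{1/p}}{r} \big(u_{t_l}(i)\big)_{l \in [r]}, \qquad Y_j = \nu_j^{1/p} \big(v_{t_l}(j)\big)_{l \in [r]},
\]
with $X_i = 0$ if $\mu_i = 0$ and $Y_j = 0$ if $\nu_j = 0$. The stated bound on $r$ follows from (\ref{eq:params1}) and (\ref{eq:params2}).

\textit{Running time.} The record contains the indices $t_1, \ldots, t_r$ and the columns $c_b$ with their norms. For each round $t$, it also contains
\begin{itemize}
\item each sampled column $j_b$, together with $\nu_{j_b}$, $\beta_b$, and $v_1(j_b), \ldots, v_{t-1}(j_b)$;
\item each sampled row $i'_a$, together with $\mu_{i'_a}$ and $u_1(i'_a), \ldots, u_t(i'_a)$.
\end{itemize}
Given a row $i$, we compute $\mu_i$ and then $u_1(i), u_2(i), \ldots$ in order. Once $u_1(i), \ldots, u_{t-1}(i)$ are known, the stored signs give $(Z_{t-1})_{i j_b}$ for each column $j_b$ of round $t$. One query to $A_{i j_b}$ then gives $(G_t)_{i j_b}$, and these values determine $u_t(i)$. All signs of a row thus take $s_0 + sT$ queries and $O(s_0 + sT^2)$ time. Columns are handled in the same way, using the stored rows. Round $t$ of the algorithm consists of $O(s)$ such evaluations, the computation of $O(s^2)$ entries of $G_t$, and one call to Proposition~\ref{prop:an}. A run therefore takes $\poly(k/\epsilon)$ time.

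\textit{Amplification.} By (\ref{eq:expected}) and Markov's inequality, a run has error at most $\opt_k(A) + 2c\epsilon$ with probability at least $c\epsilon / (1 + 2c\epsilon)$. Perform $O(\log(1/\delta) / \epsilon)$ independent runs, so that at least one has this property with probability $1 - \delta/2$. For each run, estimate $f(\tilde{Z})$ to within $\epsilon$ by averaging $\ell_{ij}(\tilde{Z}_{ij})$ over independent pairs from $\mu \times \nu$. Since $|\ell_{ij}| \le 2\Gamma W$, a total of $\poly(k/\epsilon, \log(1/\delta))$ pairs makes all the estimates accurate with probability $1 - \delta/2$. By Lemma~\ref{lem:loss}, we then know the error of every run to within $3\epsilon$. The run with the smallest estimate has error at most $\opt_k(A) + (2c + 6)\epsilon$. Dividing $\epsilon$ by $2c + 6$ at the outset gives the stated guarantee.

\textit{Sampling.} Draw $i \sim \mu$ and accept it with probability $|\tilde{Z}_{ij} / W|^p \le 1$. A trial outputs $i$ with probability $|B_{ij}|^p / (\nu_j W^p)$. An accepted row therefore has distribution $\D^{(p)}_{B^{(j)}}$, and a trial succeeds with probability $W^{-p} \|B^{(j)}\|_p^p / \|A^{(j)}\|_p^p$. Finally, $W^p = O(k^{\max\{1,\, p/2\}} / \epsilon)$.
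\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

We use the following consequence of Hoeffding's lemma. For $F$ functions with values in $[-H, H]$ and $s$ independent samples, the largest absolute difference between an empirical mean and the corresponding true mean has expectation at most
\begin{equation}
\label{eq:maximal}
H \sqrt{2 \ln(2F) / s}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Draw $\mu$ as in (\ref{eq:mu}), and let $Z^*$ be as in Appendix~\ref{app:main}. Put $\zeta := \epsilon / (2\gamma\Gamma)$, and let $\mathcal{N}$ be the set of points of the grid $(\zeta / \sqrt{k}) \mathbb{Z}^k$ in the unit ball. Then $|\mathcal{N}| \le (3\sqrt{k} / \zeta)^k$. For labelings $x$ of the rows and $y$ of the columns by points of $\mathcal{N}$, write $f(x, y)$ for the value of $f$ at the matrix $(\gamma \langle x_i, y_j \rangle)_{ij}$. Rounding the coordinates of the factors of $Z^*$ toward zero moves each factor by at most $\zeta$. This gives labelings $x^*, y^*$ with
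\[
f(x^*, y^*) \le f(Z^*) + 2\zeta\gamma\Gamma = f(Z^*) + \epsilon.
\]

Set $H := 2\Gamma W$, $s_1 := \lceil 2H^2 \epsilon^{-2} \ln(2|\mathcal{N}|) \rceil$, and $s_2 := \lceil 2H^2 \epsilon^{-2} \ln(2|\mathcal{N}|^{s_1}) \rceil$. Both $s_1$ and $s_2$ are $\poly(k/\epsilon)$. Draw $i_1, \ldots, i_{s_1} \sim \mu$ and $j_1, \ldots, j_{s_1} \sim \nu$ independently. For each guess $g \in \mathcal{N}^{s_1}$, define
\[
y^g_j := \operatorname*{arg\,min}_{y \in \mathcal{N}} \sum_{a} \ell_{i_a j}\big(\gamma \langle g_a, y \rangle\big), \qquad
x^g_i := \operatorname*{arg\,min}_{x \in \mathcal{N}} \sum_{b} \ell_{i j_b}\big(\gamma \langle x, y^g_{j_b} \rangle\big),
\]
breaking ties by a fixed order. Estimate every $f(x^g, y^g)$ on one common set of $s_2$ fresh pairs from $\mu \times \nu$, and let $\hat{g}$ be the guess with the smallest estimate. The output $B$ has factors $X_i = \gamma \mu_i^{1/p} x^{\hat{g}}_i$ and $Y_j = \nu_j^{1/p} y^{\hat{g}}_j$ in $\R^k$.

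Consider the particular guess $g = (x^*_{i_a})_a$. For each fixed $j$, apply (\ref{eq:maximal}) to the functions $i \mapsto \ell_{ij}(\gamma \langle x^*_i, y \rangle)$ with $y \in \mathcal{N}$. The empirical minimizer $y^g_j$ is worse than $y^*_j$ by at most $2\epsilon$ in expectation. Averaging over $j$ gives
\[
\E[f(x^*, y^g)] \le f(x^*, y^*) + 2\epsilon.
\]
The labeling $y^g$ does not depend on $j_1, \ldots, j_{s_1}$. The same argument for each fixed $i$ therefore gives
\[
\E[f(x^g, y^g)] \le \E[f(x^*, y^g)] + 2\epsilon.
\]
By (\ref{eq:maximal}) with $F = |\mathcal{N}|^{s_1}$, passing from $g$ to $\hat{g}$ loses at most another $2\epsilon$ in expectation. Together with Lemmas~\ref{lem:flat} and \ref{lem:loss}, this shows that $\E[\err(B)] \le \opt_k(A) + 12\epsilon$.

All guesses use the same samples, and the algorithm reads only entries whose row and column have both been sampled. It thus makes $\poly(k/\epsilon)$ accesses and takes $|\mathcal{N}|^{s_1 + 1} \poly(k/\epsilon)$ time. Computing one factor afterwards takes $O(s_0 + s_1)$ accesses and one pass over $\mathcal{N}$.

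The amplification step of Appendix~\ref{app:main} applies without change. It gives $\err(B) \le \opt_k(A) + O(\epsilon)$ and an estimate $\omega$ of $\err(B)$ to within $3\epsilon$. Since $B$ has rank at most $k$, we also have $\err(B) \ge \opt_k(A)$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:mismatch}}
\label{app:mismatch}

The upper bound relies on the following lemma.

\begin{lemma}
\label{lem:convert}
Let a nonzero $x \in \R^N$ be stored in a complete $\SQ_q$ tree, and let $0 < \eta < 1$. With $O(N^\theta / \eta^3)$ operations, one can compute a number $S$ that satisfies $\|x\|_p^p \le S \le (1 + \eta) \|x\|_p^p$ with probability at least $1 - \eta$. Given such an $S$, one can sample exactly from $\D^{(p)}_x$ with $O(N^\theta)$ expected operations.
\end{lemma}

\begin{proof}
We construct a distribution $\pi$ that can be sampled and evaluated with $O(1)$ operations, after $O(N^\theta)$ initial operations, and that satisfies
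\begin{equation}
\label{eq:dominate}
\D^{(p)}_x(i) \le 2N^\theta \pi(i) \quad \text{for all } i.
\end{equation}
If $q \le p$, take $\pi = \D^{(q)}_x$. Then
\[
\frac{|x_i|^p}{\|x\|_p^p} \le \frac{|x_i|^q}{\|x\|_p^q} \le N^{1 - q/p} \frac{|x_i|^q}{\|x\|_q^q}.
\]

If $q > p$, let $d$ be the least power of two with $d \ge N^\theta$. Read the values $m_1, \ldots, m_d$ at the level of the tree that has $d$ nodes. Each of these nodes covers a block of $M = N/d$ leaves. Let $\Sigma := \sum_b m_b^{p/q}$. Comparing the two norms within each block shows that $\Sigma \le \|x\|_p^p$. For $i$ in a block $b$ with $m_b > 0$, put $t_i := |x_i|^q / m_b$ and
\[
\pi(i) := \frac{m_b^{p/q}}{\Sigma} \cdot \frac{t_i + 1/M}{2}.
\]
Since $t_i^{p/q} (1/M)^{1 - p/q} \le t_i + 1/M$, we have
\[
\D^{(p)}_x(i) \le \frac{m_b^{p/q} t_i^{p/q}}{\Sigma} \le 2M^{1 - p/q} \pi(i).
\]
The identity $(1 - \theta)(1 - p/q) = \theta$ gives $M^{1 - p/q} \le N^\theta$, which proves (\ref{eq:dominate}).

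For $i \sim \pi$, the variable $|x_i|^p / \pi(i)$ has mean $\|x\|_p^p$ and variance at most $2N^\theta \|x\|_p^{2p}$. By Chebyshev's inequality, a suitably scaled average of $O(N^\theta / \eta^3)$ copies gives $S$. To sample, draw $i \sim \pi$ and accept it with probability $|x_i|^p / (2N^\theta S \pi(i)) \le 1$. A trial succeeds with probability at least $1/(4N^\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mismatch}]
Let $N := n^2$.

\textit{Upper bound.} We simulate the algorithm of Theorem~\ref{thm:exact} with accuracy $\epsilon/2$ and $\delta = 1/10$. It makes $Q = \poly(k/\epsilon)$ accesses. Apart from the total norm, it asks only about rows and columns that it has sampled. Let $\eta := c\epsilon / Q$ for a small constant $c$.

Lemma~\ref{lem:convert} provides an estimate $S$ of $\|A\|_p^p$ and an estimate $S_j$ of each $\|A^{(j)}\|_p^p$. Fix the randomness of all these estimates in advance, but compute $S_j$ only if column $j$ is sampled. For the analysis, replace every failed estimate by the true value. Enlarge $A$ by one row and one column to a matrix $A'$ as follows. The new entry of column $j \le n$ is chosen so that $\|A'^{(j)}\|_p^p = S_j$. The new column is zero except for its last entry, which is chosen so that $\|A'\|_p^p = (1 + \eta) S$. This is possible because $\sum_j S_j \le (1 + \eta) S$.

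The $p$-th powers of the new entries sum to at most $3\eta \|A\|_p^p$. Hence $|\opt_k(A') - \opt_k(A)| \le 3\eta$, and the sampling distributions of $A'$ over columns and within the first $n$ columns are within $3\eta$ of those of $A$ in total variation.

Run the algorithm, answering norm queries from $S_j$ and $(1 + \eta) S$ and answering sampling requests with exact samples from $A$. A column sample is obtained by applying Lemma~\ref{lem:convert} to the whole tree and keeping the column of the sampled entry. This run can be coupled with a true run on $\SQ_p(A')$. The two agree unless $S$ fails, a sampled column has a failed estimate, or two coupled samples differ. These events have total probability $O(Q\eta)$. Until one of them occurs, the expected number of operations is $O(QN^\theta / \eta^3)$. We abort after a large constant multiple of this number. For small $c$, the output is within $\epsilon$ of $\opt_k(A)$ with probability at least $2/3$.

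\textit{Lower bound.} We may assume that $q \ne p$ and that $n$ is large. Split the leaves into $d = N/M$ subtrees of $M$ leaves each, which we call blocks. A block is \textit{flat} if all its entries equal $1$. It is \textit{spiked} if one entry equals $M^{1/q}$ and the others are zero. In both cases, its root stores the value $M$.

We will choose a matrix $A_0$ whose blocks are all of one kind, and obtain $A_1$ by switching a uniformly random block to the other kind. The runs of an algorithm on $A_0$ and $A_1$ can be coupled to agree until it reads a node strictly below the root of the switched block or samples a leaf of that block. Each operation enters at most one block, so with $Q$ operations the runs differ with probability at most $Q/d$. If $\opt_1(A_0)$ and $\opt_1(A_1)$ always differ by more than $2\epsilon_0$, it follows that $Q \ge d/3$. It remains to arrange such a gap with $d = \Theta(N^\theta)$.

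Suppose first that $q < p$. Let $M$ be the least power of two with $M \ge N^{q/p}$, and let all blocks of $A_0$ be flat. Then $\opt_1(A_0) = 0$. The matrix $A_1$ has an entry of size $M^{1/q} \ge n^{2/p}$ at some position $(i_0, j_0)$, and $\|A_1\|_p^p \le (1 + 2^{p/q}) N$. Assume that a matrix $B$ of rank at most one satisfies $\|E\|_p^p \le 4^{-p-1} N$, where $E := A_1 - B$. Then $|B_{i_0 j_0}| \ge \frac{3}{4} n^{2/p}$. For a uniformly random pair $(i, j)$, Markov's inequality shows that each of the events
\[
|E_{i j_0}| > \frac{n^{1/p}}{4}, \qquad |E_{i_0 j}| > \frac{n^{1/p}}{4}, \qquad |E_{ij}| > \frac{1}{4}
\]
has probability at most $1/4$. The probability that $i = i_0$, $j = j_0$, or $(A_1)_{ij} \neq 1$ is $o(1)$. For a pair that avoids all these events,
\[
\frac{9}{16} n^{2/p} \le |B_{i_0 j_0} B_{ij}| = |B_{i j_0} B_{i_0 j}| \le \left(1 + \frac{n^{1/p}}{4}\right)^2,
\]
which is false for large $n$. Hence $\opt_1(A_1) \ge 4^{-p-1} / (1 + 2^{p/q})$.

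Suppose next that $q > p$. Let $M$ be the least power of two with $M \ge N^{q/(2q - p)}$. Then $M \ge n$, so each block consists of whole columns, and $d \le n$. Let all blocks of $A_0$ be spiked, with the spike of block $b$ in row $b$. In $A_1$, the flat block is a rank-one matrix whose $p$-th powers sum to $M$, while those of the spikes sum to at most $d M^{p/q} \le M$. Hence $\opt_1(A_1) \le 1/2$.

The nonzero entries of $A_0$ form a multiple of the identity matrix $I_d$, so $\opt_1(A_0) = \opt_1(I_d)$. A best rank-one approximation $xy^{\top}$ of $I_d$ satisfies $\|x\|_p \|y\|_p \le 2d^{1/p}$. For every real $z$,
\[
|1 - z|^p \ge 1 - \min\{1, p|z|\} \ge 1 - \sqrt{p|z|}.
\]
By the inequalities of H\"older and Cauchy--Schwarz,
\[
\sum_{i = 1}^{d} |x_i y_i|^{1/2} \le d^{1 - 1/p} \big(\|x\|_p \|y\|_p\big)^{1/2} \le \sqrt{2} \, d^{1 - 1/(2p)}.
\]
Counting only the diagonal errors, we get $\opt_1(A_0) \ge 1 - \sqrt{2p} \, d^{-1/(2p)} = 1 - o(1)$.

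In both cases, $d = \Theta(N^\theta)$ and the gap is a positive constant.
\end{proof}

\section{Proof of Corollary~\ref{cor:rec}}
\label{app:rec}

\begin{proof}
Apply Theorem~\ref{thm:main} with $p = 1$. With probability at least $1 - \delta$, we have $\|A - B\|_1 \le \|S\|_1 + \epsilon \|A\|_1$, and therefore
\[
\|B - L\|_1 \le 2\|S\|_1 + \epsilon \|A\|_1 \le 2(\rho + \epsilon) \|L\|_1.
\]
To serve user $j$, run the sampler of Theorem~\ref{thm:main} for $O(k \epsilon^{-1} \log(1/\epsilon))$ trials and return the first accepted item. If there is none, return an arbitrary item.

For $L^{(j)} \neq 0$, put
\[
e_j := \frac{\|B^{(j)} - L^{(j)}\|_1}{\|L^{(j)}\|_1}, \qquad \rho_j := \frac{\|S^{(j)}\|_1}{\|L^{(j)}\|_1}.
\]
We claim that
\[
d_{\mathrm{TV}}\big(\mathcal{R}_j, \D^{(1)}_{L^{(j)}}\big) \le 2e_j + \rho_j + \epsilon.
\]
This is trivial if $e_j > 1/2$ or $\rho_j > 1$. Otherwise, $\|B^{(j)}\|_1 \ge \|A^{(j)}\|_1 / 4$, so some trial succeeds with probability at least $1 - \epsilon$. The accepted item has distribution $\D^{(1)}_{B^{(j)}}$. This is within $e_j$ of $\D^{(1)}_{L^{(j)}}$ in total variation, because any nonzero vectors $b$ and $l$ satisfy
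\[
\left\| \frac{b}{\|b\|_1} - \frac{l}{\|l\|_1} \right\|_1 \le \frac{2\|b - l\|_1}{\|l\|_1}.
\]
This proves the claim. Averaging it with weights $\|L^{(j)}\|_1 / \|L\|_1$ gives the bound $4(\rho + \epsilon) + \rho + \epsilon$.
\end{proof}

\end{appendices}

\end{document}
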